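# Sequential testing of *n*-out-of-*n* systems: Short proofs of precedence theorems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The components of a series system are tested one at a time, subject to precedence constraints, until a failure is found or all tests are passed. Rostami, Creemers, Wei and Leus state three conditions under which two unrelated tests can be put in a given order without raising the minimum expected cost. We give a short, self-contained proof of the first and principal one, which compares ratios of cost to failure probability. The proof cuts one block of an optimal sequence in two ways and obtains contradictory bounds on its ratio. It allows ties, zero costs, and probabilities 0 and 1. The other two conditions refer to a partial order that some optimal sequence is assumed to respect. From one inequality we derive the third condition and a corrected form of the second, whose 2018 working-paper form fails on an instance with four tests.

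**Keywords:** sequencing, system testing, precedence theorems, adjacent interchange.

## 1 Introduction and related work

A product that must pass every one of a list of inspections can be rejected as soon as it fails one. It therefore pays to begin with inspections that are cheap and likely to fail. Some inspections, however, can only be carried out after others. Finding the cheapest admissible order is the *sequential testing* problem for *n*-out-of-*n* systems.

Without precedence constraints, it is optimal to sort the tests by the ratio of cost to failure probability [5]. Garey [2] solves the case of forests, and Monma and Sidney [6] that of series-parallel orders. The general problem is NP-hard [1, 4]. Sidney [8, 9] develops a decomposition theory for general precedence graphs. For a recent survey we refer to Ünlüyurt [10].

Rostami et al. [7] speed up exact algorithms by first adding constraints that preserve the optimal value. We take their Theorem 1 as the main theorem. It says that test $i$ may be placed before an unrelated test $j$ if no ratio among $i$ and its predecessors exceeds a ratio among $j$ and its successors, where common predecessors and common successors are ignored. Their Theorems 2 and 3 bound the effect of the swap and insert-after moves of Kanet [3]. Our numbering and comments refer to the 2018 working paper; we have not seen the text of the journal version.

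The argument printed for Theorem 1 in [7] is brief but incomplete. It lists the pairs implied by the new constraint and then asserts that the ratio condition makes them dominant. The supporting claim, that swapping two tests into ratio order never increases the cost, fails for non-adjacent tests (see Section 2). We know of no earlier complete proof.

This article makes two contributions. (1) We prove Theorem 1 in full from two one-line identities, with no decomposition theorem, induction on the instance, or limiting argument. (2) Given a partial order respected by an optimal sequence, we derive Theorem 3 and a corrected Theorem 2 from a common estimate, and we show that the correction is needed. Ratios of blocks and the interchange of adjacent blocks are classical tools [2, 6], and the two moves used in (2) are those of [3, 7]. What we add in (1) is the double cutting of one block.

Section 2 fixes the notation, Section 3 contains the theorems and their proofs, and Section 4 concludes.

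## 2 Problem statement

Each test $l$ in a finite set $N$ has a cost $c_l\ge 0$ and a success probability $p_l\in[0,1]$. The precedence constraints form a strict partial order $E$ on $N$. We write $B_l$ and $A_l$ for the sets of all predecessors and all successors of $l$.

For a list $X=(l_1,\dots,l_m)$ of distinct tests, let

$$P(X)=\prod_{s=1}^m p_{l_s},\qquad C(X)=\sum_{s=1}^m c_{l_s}\prod_{u<s}p_{l_u}.$$

The empty list has $P=1$ and $C=0$, and we also use $P$ for sets. A sequence of all the tests is *feasible* if it respects $E$, and *optimal* if it minimizes $C$ among the feasible sequences. A *block* is a run of consecutive tests. A pair $(i,j)$ is *dominant* if $i$ precedes $j$ in some optimal sequence.

The *ratio* of a list is $r(X)=C(X)/(1-P(X))$, read as $+\infty$ when $P(X)=1$. In particular, $r(l)=c_l/(1-p_l)$.

Writing concatenation as juxtaposition, we have $C(XY)=C(X)+P(X)C(Y)$. This gives the two identities that we need. The first is

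$$C(UYXV)-C(UXYV)=P(U)\big[C(Y)(1-P(X))-C(X)(1-P(Y))\big].\tag{2.1}$$

Thus, *if changing $XY$ into $YX$ strictly increases the cost, then $r(X)<r(Y)$.* The second is that, for any real $t$, the quantity $d(X)=C(X)-t(1-P(X))$ satisfies

$$d(XY)=d(X)+P(X)\,d(Y).\tag{2.2}$$

**Example:** Adjacency matters in (2.1). Let $E=\emptyset$, and let tests $j,g,i$ have $(c,p)=(2,0)$, $(10,\tfrac12)$ and $(\tfrac12,\tfrac12)$, respectively. Although $r(i)=1<2=r(j)$, swapping $j$ and $i$ in $(j,g,i)$ raises the cost from $2$ to $6$. □

## 3 Precedence theorems

### 3.1 The ratio condition

Let $i$ and $j$ be distinct tests that are unrelated in $E$, and put

$$K=\{i\}\cup(B_i\setminus B_j),\qquad Q=\{j\}\cup(A_j\setminus A_i).$$

These sets are disjoint, since a common element would make $j$ a predecessor of $i$.

**Theorem 1.** *If $r(k)\le r(q)$ for all $k\in K$ and $q\in Q$, then $(i,j)$ is dominant.*

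**Proof:** Among the optimal sequences, choose one that minimizes

$$\Phi=(\text{sum of the positions of the tests in }K)-(\text{sum of the positions of the tests in }Q).$$

Suppose that $j$ precedes $i$ in it, and let $W$ be the block from $j$ to $i$ inclusive. Cut $W$ once at its tests $q_s\in Q$, and once at its tests $k_s\in K$:

$$W=q_1X_1\,q_2X_2\cdots q_aX_a=Y_1k_1\,Y_2k_2\cdots Y_bk_b.$$

No $X_s$ meets $Q$ and no $Y_s$ meets $K$. Some of these blocks may be empty, but $X_a$ contains $i$ and $Y_1$ contains $j$.

Since $W$ contains no test of $A_i$ or $B_j$, every successor of $q_s$ in $W$ lies in $Q$, and every predecessor of $k_s$ in $W$ lies in $K$. It is therefore feasible to interchange $q_s$ with $X_s$, or $Y_s$ with $k_s$. If the block is nonempty, the interchange lowers $\Phi$, so it must strictly increase the cost. By (2.1),

$$r(q_s)<r(X_s)\quad\text{and}\quad r(Y_s)<r(k_s)\qquad\text{for all nonempty }X_s\text{ and }Y_s.$$

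Take $t=\min_{q\in Q}r(q)$, which is finite because $r(q_a)<r(X_a)$. Every nonempty piece of the first cutting has ratio at least $t$, and hence $d\ge0$. So $d(W)\ge0$ by (2.2). Every nonempty piece of the second cutting has ratio at most $t$, and hence $d\le0$, and its first piece has $r(Y_1)<t$. So $d(W)\le d(Y_1)<0$ by (2.2), a contradiction. □

For a test with $c_l=0$ and $p_l=1$, the quotient $0/0$ may be given any other value in $[0,\infty]$ without affecting the proof. Such a test has $d=0$, and it cannot be $X$ or $Y$ when (2.1) is positive.

### 3.2 The swap and insert-after conditions

Let $S\supseteq E$ be a strict partial order that some optimal sequence respects; one may always take $S=E$. In [7], $S$ holds the constraints found so far. In this subsection, $i$ and $j$ are distinct and unrelated in $S$, and the sets $B_l$ and $A_l$ are taken with respect to $S$. Put

$$F=N\setminus(\{i,j\}\cup A_i\cup A_j),\qquad H=N\setminus(\{i,j\}\cup B_i\cup B_j\cup A_i).$$

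For $X\subseteq N$, let $\operatorname{opt}(X)$ be the least cost of an ordering of $X$ that respects $E$. Call $M$ a *gap* if it is the set of tests strictly between $j$ and $i$ in some sequence that respects $S$ and has $j$ before $i$. Let $\lambda$, $\theta$ and $\phi$ be any numbers such that

- $\lambda\ge\operatorname{opt}(B_i\setminus B_j)$;
- $\theta\ge\operatorname{opt}(M\setminus(B_i\cup A_j))$ for every gap $M$;
- $\phi\ge\operatorname{opt}(M\setminus A_j)$ for every gap $M\supseteq B_i\setminus B_j$.

The bounds $\theta$ and $\phi$ of [7] meet these requirements. Our one change is in $\lambda$, which in [7] bounds $\operatorname{opt}(B_i)$. The two requirements on $\lambda$ coincide when $B_i\cap B_j=\emptyset$.

Both theorems rest on the following rearrangement. Let $L=U\,j\,M\,i\,V$ respect $S$, and let $\alpha$ be the sublist of $M$ formed by the tests in $A_j$. Split the rest of $M$ into sets $\beta$ and $\gamma$ in one of two ways:

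- *swap:* $\beta=M\cap B_i$ and $\gamma=M\setminus(B_i\cup A_j)$;
- *insert-after:* $\beta=M\setminus A_j$ and $\gamma=\emptyset$.

Let $\beta^*$ and $\gamma^*$ be orderings that attain $\operatorname{opt}(\beta)$ and $\operatorname{opt}(\gamma)$, and set

$$L'=U\,\beta^*\,i\,\gamma^*\,j\,\alpha\,V.$$

Within $jMi$, the set $\beta\cup\{i\}$ is closed under predecessors and $\{j\}\cup\alpha$ is closed under successors. Hence $L'$ is feasible.

**Lemma 1.** *Let $Z$ be disjoint from $B_j$, with $\beta\subseteq Z\subseteq U\cup\beta$. Then*

$$\begin{aligned}C(L)-C(L')\ge{}& c_j(1-p_i)P(F)\\&-\big(c_iP(B_i\cup B_j)+P(B_j)\operatorname{opt}(Z)\big)\big(1-p_jP(\alpha)P(\gamma)\big)\\&-P(B_i\cup B_j)\operatorname{opt}(\gamma)\max\{0,\,p_i-p_jP(A_j)\}.\end{aligned}$$

**Proof:** A test contributes its cost times the product of the probabilities in front of it, so placing more tests in front of it cannot increase its contribution. The tests of $U$, $V$ and $\alpha$ therefore contribute no more to $L'$ than to $L$. Put $w=\operatorname{opt}(\beta)+P(\beta)c_i$. Omitting the common factor $P(U)$, the other contributions are bounded as follows.

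| Tests | In $L$, at least | In $L'$, at most |
|---|---|---|
| $j$ | $c_j$ | $p_ic_j$ |
| $\beta\cup\{i\}$ | $p_jP(\alpha)P(\gamma)\,w$ | $w$ |
| $\gamma$ | $p_jP(\alpha)P(\beta)\operatorname{opt}(\gamma)$ | $p_iP(\beta)\operatorname{opt}(\gamma)$ |

Subtract the last column from the middle one, add the rows, and multiply by $P(U)$. The inclusions $U\subseteq F$, $\alpha\subseteq A_j$ and $B_i\cup B_j\subseteq U\cup\beta$ give

$$P(U)\ge P(F),\qquad P(\alpha)\ge P(A_j),\qquad P(U)P(\beta)\le P(B_i\cup B_j).$$

It remains to observe that

$$P(U)\operatorname{opt}(\beta)\le P(B_j)P(Z\setminus\beta)\operatorname{opt}(\beta)\le P(B_j)\operatorname{opt}(Z).$$

The first inequality holds because $B_j$ and $Z\setminus\beta$ are disjoint subsets of $U$. The second holds because the tests of $\beta$ contribute at least $P(Z\setminus\beta)\operatorname{opt}(\beta)$ to any ordering of $Z$ that respects $E$. □

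In the next two proofs, $L$ is an optimal sequence that respects $S$. If $i$ precedes $j$ in $L$ there is nothing to prove, so we assume that $L=U\,j\,M\,i\,V$. It then suffices to show that $C(L')\le C(L)$.

**Theorem 2** (corrected). *With $S$, $\lambda$ and $\theta$ as above, $(i,j)$ is dominant if*

$$\begin{aligned}c_j(1-p_i)P(F)\ge{}&\big(c_iP(B_i\cup B_j)+P(B_j)\lambda\big)\big(1-p_jP(H)\big)\\&+P(B_i\cup B_j)\,\theta\max\{0,\,p_i-p_jP(A_j)\}.\end{aligned}\tag{3.3}$$

**Proof:** Apply Lemma 1 to the swap, with $Z=B_i\setminus B_j$. We have $\operatorname{opt}(Z)\le\lambda$ and $\operatorname{opt}(\gamma)\le\theta$. Moreover, $P(\alpha)P(\gamma)\ge P(H)$ because $\alpha\cup\gamma\subseteq H$. Hence $C(L')\le C(L)$. □

**Theorem 3.** *With $S$ and $\phi$ as above, $(i,j)$ is dominant if*

$$c_j(1-p_i)P(F)\ge\big(c_iP(B_i\cup B_j)+P(B_j)\phi\big)\big(1-p_jP(A_j)\big).\tag{3.4}$$

**Proof:** Apply Lemma 1 to insert-after, with $Z=(U\cup\beta)\setminus B_j$. The set $U\cup\beta$ is closed under predecessors, contains $B_i\cup B_j$, and avoids $A_j$. Listing $B_j$, then $j$, then $Z$, then $i$, and then the remaining tests, each set in the order of $L$, therefore respects $S$. So $Z$ is a gap that contains $B_i\setminus B_j$ and avoids $A_j$, and $\operatorname{opt}(Z)\le\phi$. Since $\gamma=\emptyset$ and $P(\alpha)\ge P(A_j)$, we obtain $C(L')\le C(L)$. □

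**Example:** Theorem 2 is false if $\lambda$ is only required to bound $\operatorname{opt}(B_i)$, as in [7]. Take four tests $a,b,i,j$ with

$$S=E=\{(a,b),(b,i),(a,i),(a,j)\},$$

$$c_a=c_i=0,\quad c_b=4,\quad c_j=1,\qquad p_a=\tfrac1{10},\quad p_b=p_i=p_j=\tfrac12.$$

Here $F=B_i=\{a,b\}$, $B_j=\{a\}$ and $H=A_j=\emptyset$. With $\lambda=\operatorname{opt}(B_i)=2/5$, Condition (3.3) reads $1/40\ge1/50$ and is satisfied.

The feasible sequences are $(a,j,b,i)$, $(a,b,j,i)$ and $(a,b,i,j)$, with costs $0.3$, $0.45$ and $0.425$. The unique optimum has $j$ before $i$, so $(i,j)$ is not dominant. The cause is that the product $P(B_j)\operatorname{opt}(B_i)$ discounts the cost of $b$ twice by the probability of the common predecessor $a$. □

## 4 Conclusions

We have proved the ratio theorem of Rostami et al. for arbitrary partial orders, nonnegative costs and probabilities in $[0,1]$. In a suitably chosen optimal sequence, a block running from $j$ to $i$ would have to lie on both sides of one threshold. For a partial order respected by an optimal sequence, one further estimate gives their insert-after theorem and a corrected swap theorem.

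The three theorems can be used repeatedly, one pair at a time. Once $(i,j)$ is known to be dominant, replacing $E$ by the transitive closure of $E\cup\{(i,j)\}$ leaves the optimal value unchanged. The theorems then apply to the new instance with $S=E$.
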